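\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\newcommand{\dom}{\operatorname{dom}}

\title{\textbf{A short convergence proof for the proximal gradient method in
multiobjective interval valued optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Jayswal and Sunidhi recently proposed a proximal gradient method for composite
multiobjective interval valued problems. Their main theorem states that, when
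the generalized Hukuhara ($gH$) gradients are Lipschitz continuous, the
accumulation points in the interior of the domain are Pareto critical. We prove
this theorem from one mean value estimate, by completing a square in the
direction subproblem. The proof needs no descent lemma, no lower bound on the
step lengths, and neither boundedness nor continuity of the directions. It
applies to all accumulation points and to merely continuous $gH$-gradients. In
the Lipschitz case the same estimate gives the known rate of convergence with
the same constant. As in the original proof, a descent direction is one along
which both endpoints of each directional derivative are negative. An example
shows that this convention is necessary.

\medskip
\noindent\textbf{Keywords:} Multiobjective interval valued optimization;
Proximal gradient method; Armijo line search; Pareto critical point.

\medskip
\noindent\textbf{MSC classification:} 65K05, 90C29, 90C70

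\section{Introduction}

When several objectives are minimized together, there is usually no point that
is best for all of them. First order methods therefore look for a Pareto
critical point, at which no direction is a descent direction for every
objective. The basic guarantee for such a method is that the accumulation
points of its iterates have this property.

\medskip
\noindent Fliege and Svaiter~\cite{FS} obtained this guarantee for steepest
descent, and Tanabe et al.~\cite{TFY19} obtained it for a proximal gradient
method for composite objectives. Two short routes to results of this kind are
known for real valued problems. The first combines the descent lemma for
Lipschitz gradients with the semicontinuity of a merit function, as in Tanabe
et al.~\cite{TFY23}. With an Armijo search, it also needs a lower bound on the
step lengths. The second examines the last rejected trial step, as in
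Bertsekas~\cite{Ber}. Tseng and Yun~\cite{TY} followed it for scalar composite
problems, and Assun\c{c}\~ao et al.~\cite{AFP} and Yagishita~\cite{Yag} for
generalized conditional gradient methods. In these proofs the directions are
bounded or normalized, and subsequences along which the step lengths tend to
zero are treated separately.

\medskip
\noindent Uncertain data lead to objectives whose values are intervals. These
are handled with the arithmetic of Moore~\cite{Moore} and the generalized
Hukuhara ($gH$) difference of Stefanini~\cite{Ste}. For multiobjective problems
of this type, Mondal and Ghosh~\cite{MG} developed a steepest descent method
and Mondal et al.~\cite{MGK} a Newton method. Jayswal and Sunidhi~\cite{JS}
then treated the composite problem, denoted MIVOP$_C$, by a proximal gradient
method. Their global convergence theorem \cite[Theorem~4.3]{JS} rests on two
chains of results. In the first, an interval descent lemma, a uniform step
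length bound and a three point inequality show that the directions are square
summable. In the second, local bounds on subgradients and a compactness
argument show that the direction depends continuously on the point in the
interior of the domain. We know of no other proof for interval valued
objectives.

\medskip
\noindent The purpose of this article is to replace both chains by one
observation. A rejected trial step shows that the first order model, evaluated
at the direction $d$, exceeds $-\eta\|d\|$, where $\eta$ measures the
oscillation of the gradients over that step. The subproblem adds
$\frac12\|d\|^2$ to the model. Its optimal value is therefore at least
$-\frac12\eta^2$, whatever $d$ may be. The estimate for a rejected step and the
final passage to the limit are adapted from the works above (see
Remark~\ref{rem:credit}). The simplification comes from eliminating $d$
between them.

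\medskip
\noindent The article contributes the following.
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~4.3]{JS}, which consists
of Lemma~\ref{lem:reject} and the three steps of Theorem~\ref{thm:main}.
\item The same proof removes the Lipschitz assumption and the restriction to
interior accumulation points.
\item We recover the step length bound and the $\mathcal O(1/\sqrt k)$ rate
of~\cite{JS} from the same lemma.
\item We show that the strict inequality in the definition of Pareto
criticality must be imposed on both endpoints. This is how it is used in the
proofs of~\cite{JS}. With the weaker order printed in the definition there, the
theorem is false.
\end{itemize}

\noindent Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method}
recalls the method and proves the lemma, and Section~\ref{sec:conv} contains
the convergence results. The example is in Section~\ref{sec:example}, and
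Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the definitions used in~\cite{JS} and expresses them in
terms of endpoints.

\subsection*{Notations and basic concepts}

We write $\|\cdot\|$ for the Euclidean norm and $\Gamma_0(\R^n)$ for the set of
proper, convex, lower semicontinuous functions
$\zeta:\R^n\to\R\cup\{+\infty\}$. For such a function,
$\zeta+\frac12\|\cdot\|^2$ has a unique minimizer
\cite[Theorem~31.5]{Roc}. Wherever $\zeta(x)$ is finite, the difference
quotients are monotone, so the one-sided directional derivative $\zeta'(x;d)$
exists in $[-\infty,+\infty]$.

\medskip
\noindent We use the \emph{mean value inequality} in its one-sided form. If $u$
is continuous on $[0,t]$ and $u(s+r)\le u(s)+Mr+o(r)$ as $r\downarrow0$ for
each $s\in[0,t)$, then $u(t)\le u(0)+Mt$. Indeed, for any $M'>M$, the largest
$s\in[0,t]$ with $u(s)\le u(0)+M's$ must be $t$.

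\subsection*{Interval analysis}

Let $\IR$ be the set of compact intervals $U=[U^-,U^+]$, and let
$\mathbf0=[0,0]$. The index $\nu\in\{-,+\}$ always selects an endpoint. The
symbols $\oplus$ and $\odot$ denote the setwise sum and scalar multiple. We
write $U\preceq V$ if $U^\nu\le V^\nu$ for both $\nu$. The $gH$-difference
$U\ominus_{gH}V$ is the interval whose endpoints are $U^--V^-$ and $U^+-V^+$,
taken in increasing order. The distance between $U,V\in\IR^n$ is
\[
\rho(U,V):=\|U\ominus_{gH}V\|_{\IR^n}=\sum_{j=1}^n\max_\nu|U_j^\nu-V_j^\nu|.
\]
The $gH$-continuity and $gH$-Lipschitz continuity of a map into $\IR^n$ refer
to this metric.

\subsection*{Interval valued functions}

The $gH$-gradient of an interval valued function (IVF) $f:\R^n\to\IR$ is
$\nabla_{gH}f=(G_1,\dots,G_n)^\top$, where
$G_j(x)=\lim_{s\to0}s^{-1}\odot\big(f(x+se_j)\ominus_{gH}f(x)\big)$.

\begin{definition}[$gH$-differentiability, as in~\cite{JS}]\label{def:diff}
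The IVF $f$ is $gH$-differentiable at $x$ if, for all small $d$,
\[
f(x+d)\ominus_{gH}f(x)=\mathcal Q(d)\oplus\|d\|\odot\mathcal P(d),
\]
where the IVF $\mathcal Q$ is additive and homogeneous, and
$\mathcal P(d)\to\mathbf0$ as $d\to0$.
\end{definition}

\noindent Taking $d=se_j$ gives $\mathcal Q(e_j)=G_j(x)$. Hence
$\mathcal Q(d)=\nabla_{gH}f(x)^\top\odot d$, whose upper endpoint is
\begin{equation}\label{eq:p}
p(x;d):=\sum_{j=1}^n\max_\nu\,G_j^\nu(x)\,d_j .
\end{equation}
Both increments $f^\nu(x+d)-f^\nu(x)$ lie in $f(x+d)\ominus_{gH}f(x)$. So the
endpoint functions of a $gH$-differentiable IVF are continuous and satisfy
\begin{equation}\label{eq:expand}
f^\nu(x+d)\le f^\nu(x)+p(x;d)+o(\|d\|).
\end{equation}
By \eqref{eq:p}, the function $p(x;\cdot)$ is convex and positively
homogeneous, and
\begin{equation}\label{eq:osc}
|p(z;d)-p(x;d)|\le\rho\big(\nabla_{gH}f(z),\nabla_{gH}f(x)\big)\,\|d\|.
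\end{equation}
If $\nabla_{gH}f$ is $gH$-continuous, then \eqref{eq:p} also shows that $p$ is
jointly continuous.

\subsection*{Multiobjective interval valued composite optimization problem}

The problem under study is
\[
\textbf{MIVOP}_C\qquad
\min_{x\in\R^n}F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i\oplus g_i .
\]
Each $f_i:\R^n\to\IR$ is $gH$-differentiable with a $gH$-continuous gradient.
Each $g_i:\R^n\to\IR\cup\{[+\infty,+\infty]\}$ has endpoint functions
$g_i^\nu\in\Gamma_0(\R^n)$. These hypotheses follow from those of~\cite{JS},
where the gradients are $gH$-Lipschitz continuous. We write $\dom F$ for the
set on which all the $g_i^\nu$ are finite, and $p_i$ for the function
\eqref{eq:p} associated with $f_i$.

\begin{definition}[Pareto criticality]\label{def:crit}
A point $x\in\dom F$ is Pareto critical if there is no $d\in\R^n$ for which all
the intervals $\nabla_{gH}f_i(x)^\top\odot d\oplus g'_{gH,i}(x;d)$ have both
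endpoints negative. Here $g'_{gH,i}(x;d)$ is the $gH$-directional derivative,
whose endpoints are the two values $(g_i^\nu)'(x;d)$. Equivalently,
\begin{equation}\label{eq:crit}
\max_{i,\nu}\big\{p_i(x;d)+(g_i^\nu)'(x;d)\big\}\ge0
\quad\text{for all }d\in\R^n .
\end{equation}
\end{definition}

\begin{remark}\label{rem:def}
\begin{enumerate}[label=(\roman*)]
\item In~\cite{JS}, negativity of an interval $U$ is written
$U\prec\mathbf0$, which is defined as $U\preceq\mathbf0$ and $U\ne\mathbf0$.
The proof of \cite[Theorem~3.1(iii)]{JS} uses it in the sense $U^+<0$, as we
do. Section~\ref{sec:example} shows that the convergence theorem fails if
$U^+=0$ is allowed.
\item The definition in~\cite{JS} is also stated with the intervals
$F'_{gH,i}(x;d)$. The two forms agree under the standing assumption made there,
that the widths of $f_i$ and $g_i$ vary in the same direction. In that case the
larger endpoint increment from $x$ to $x+sd$ occurs at the same $\nu$ for $f_i$
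and $g_i$. The upper endpoints of their $gH$-differences therefore add, and it
remains to divide by $s$ and let $s\downarrow0$.
\item From Definition~\ref{def:diff}, the proofs below use only
\eqref{eq:expand} and the continuity of $f_i^\nu$. They therefore yield
\eqref{eq:crit} also when the $f_i^\nu$ are arbitrary $C^1$ functions, since
the $j$th entry of $\nabla_{gH}f_i$ then has the endpoints $\partial_jf_i^\nu$.
\end{enumerate}
\end{remark}

\section{Proximal gradient method}\label{sec:method}

We now recall the method of~\cite{JS} and prove the one estimate that its
analysis requires. For $x\in\dom F$ and $d\in\R^n$, put
\[
h_i(x;d):=p_i(x;d)+\max_\nu\big\{g_i^\nu(x+d)-g_i^\nu(x)\big\},
\qquad \psi(x;d):=\max_i h_i(x;d).
\]
The function $h_i$ is denoted by $\overline{h_i}$ in~\cite{JS}. Since
$\psi(x;\cdot)\in\Gamma_0(\R^n)$ and $\psi(x;0)=0$, the subproblem
\[
\textbf{OP}\qquad \min_{d\in\R^n}\ \phi(x;d):=\psi(x;d)+\tfrac12\|d\|^2
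\]
has a unique solution $d$, and its optimal value is at most $0$. In particular,
$x+d\in\dom F$.

\begin{algorithm}[H]
\caption{Proximal gradient method for MIVOP$_C$ (Jayswal and Sunidhi~\cite{JS})}
\label{alg}
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Fix $x^0\in\dom F$, $\sigma,\gamma\in(0,1)$ and $\epsilon\ge0$. Put $k=0$.
\item Let $d^k$ solve OP at $x=x^k$. Put $\psi_k=\psi(x^k;d^k)$ and
$\beta_k=\psi_k+\frac12\|d^k\|^2$.
\item If $\beta_k\ge-\epsilon$, stop.
\item Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
F_i^\nu(x^k+td^k)\le F_i^\nu(x^k)+\sigma t\,h_i(x^k;d^k)
\quad\text{for all }i,\nu .
\end{equation}
\item Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

\noindent We measure the oscillation of the gradients near $x$ by
\[
\omega(x,r):=\max_i\ \max_{\|z-x\|\le r}
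\rho\big(\nabla_{gH}f_i(z),\nabla_{gH}f_i(x)\big).
\]
By continuity, $\omega(x,r)\to0$ as $(x,r)\to(\bar x,0)$, for every
$\bar x\in\R^n$.

\begin{lemma}\label{lem:reject}
If $t\in(0,1]$ violates \eqref{eq:armijo}, then
\[
(1-\sigma)\psi_k>-\omega\big(x^k,t\|d^k\|\big)\,\|d^k\| .
\]
\end{lemma}

\begin{proof}
Write $x=x^k$, $d=d^k$ and $w=\omega(x,t\|d\|)$, and choose $i,\nu$ for which
\eqref{eq:armijo} fails. By \eqref{eq:expand} and \eqref{eq:osc}, the mean
value inequality applies to $s\mapsto f_i^\nu(x+sd)$ on $[0,t]$ with
$M=p_i(x;d)+w\|d\|$. Together with the convexity of $g_i^\nu$, this gives
\begin{align*}
\sigma t\,h_i(x;d)&<F_i^\nu(x+td)-F_i^\nu(x)\\
&\le t\big(p_i(x;d)+w\|d\|\big)+t\big(g_i^\nu(x+d)-g_i^\nu(x)\big)
\le t\,h_i(x;d)+tw\|d\| .
\end{align*}
Divide by $t$ and use $h_i(x;d)\le\psi_k$.
\end{proof}

\noindent The lemma also shows that the algorithm is well defined. In Step 4 we
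have $\psi_k\le\beta_k<0$, so every sufficiently small $t>0$ satisfies
\eqref{eq:armijo}. That inequality then gives $x^{k+1}\in\dom F$.

\section{Convergence analysis}\label{sec:conv}

We first prove global convergence and then turn to the rate. The following
theorem contains \cite[Theorem~4.3]{JS}.

\begin{theorem}\label{thm:main}
If Algorithm~\ref{alg} generates an infinite sequence $\{x^k\}$, then every
accumulation point of $\{x^k\}$ lies in $\dom F$ and is Pareto critical for
MIVOP$_C$. If $\epsilon=0$ and the algorithm stops, then the last iterate is
Pareto critical.
\end{theorem}

\begin{proof}
Let $x^k\to\bar x$ along an infinite set $K$ of indices.

\medskip
\noindent(a) \emph{The steps tend to zero.} Since $\beta_k\le0$, we have
$\|d^k\|^2\le-2\psi_k$. By \eqref{eq:armijo},
\begin{equation}\label{eq:decrease}
F_i^\nu(x^{k+1})-F_i^\nu(x^k)\le\sigma t_k\psi_k\le0\quad\text{for all }i,\nu .
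\end{equation}
Each sequence $\{F_i^\nu(x^k)\}$ is thus nonincreasing. By lower
semicontinuity, it is bounded below by $F_i^\nu(\bar x)>-\infty$. Hence
$\bar x\in\dom F$ and $t_k\psi_k\to0$. As $t_k\le1$, we also get
$\|t_kd^k\|^2\le-2t_k\psi_k\to0$.

\medskip
\noindent(b) \emph{The values $\beta_k$ tend to zero along $K$.} By (a),
\[
\eta_k:=\frac{\omega\big(x^k,t_k\|d^k\|/\gamma\big)}{1-\sigma}\to0
\quad\text{along }K.
\]
If $t_k=1$, then $\beta_k\ge\psi_k=t_k\psi_k$. If $t_k<1$, then the trial step
$t_k/\gamma$ was rejected, and Lemma~\ref{lem:reject} gives
\begin{equation}\label{eq:square}
\beta_k\ge-\eta_k\|d^k\|+\tfrac12\|d^k\|^2\ge-\tfrac12\eta_k^2 .
\end{equation}
Therefore $0\ge\beta_k\ge\min\{t_k\psi_k,-\frac12\eta_k^2\}\to0$ along $K$.

\medskip
\noindent(c) \emph{Passage to the limit.} Fix $y\in\dom F$. Since $\beta_k$ is
the optimal value of OP at $x^k$,
\[
\beta_k\le\phi(x^k;y-x^k)
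=\max_{i,\nu}\big\{p_i(x^k;y-x^k)+g_i^\nu(y)-g_i^\nu(x^k)\big\}
+\tfrac12\|y-x^k\|^2 .
\]
Take the upper limit along $K$. As $p_i$ is continuous and $g_i^\nu$ is lower
semicontinuous, we obtain $\phi(\bar x;y-\bar x)\ge0$. For $y\notin\dom F$ the
left side is $+\infty$, so $\phi(\bar x;\cdot)\ge0$ on $\R^n$. Consequently,
for every $d\in\R^n$,
\[
0\le\lim_{s\downarrow0}\frac{\phi(\bar x;sd)}{s}
=\max_{i,\nu}\big\{p_i(\bar x;d)+(g_i^\nu)'(\bar x;d)\big\},
\]
which is \eqref{eq:crit}. If $\epsilon=0$ and the algorithm stops at $x^k$,
then $\phi(x^k;\cdot)\ge\beta_k\ge0$, and the last display applies with
$\bar x=x^k$.
\end{proof}

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:reject} is an interval version of a classical estimate; compare
inequality~(7) of Yagishita~\cite{Yag}. Part (a) is the usual sufficient
decrease argument. Part (c) is the semicontinuity argument for gap functions
in \cite[Lemma~5]{AFP} and \cite[Lemma~2.2]{Yag}; see also
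\cite[Section~3]{TFY23}. The step that shortens the proof is
\eqref{eq:square}. Because it holds for any size of $d^k$, nothing has to be
proved about the directions, and no subsequence of $K$ has to be extracted. In
particular, the proof needs no counterpart of Theorem~3.1(iv)--(v), Lemma~3.2,
Theorem~3.3, Theorem~4.1, Lemma~4.1 or the summability statement
Theorem~4.2(ii) of~\cite{JS}.
\end{remark}

\begin{corollary}
If the set $\{x:F_i(x)\preceq F_i(x^0)\text{ for all }i\}$ is bounded, then an
infinite sequence generated by Algorithm~\ref{alg} has accumulation points, and
all of them are Pareto critical.
\end{corollary}

\begin{proof}
By \eqref{eq:decrease}, the iterates stay in this set. Apply
Theorem~\ref{thm:main}.
\end{proof}

\noindent Lipschitz continuity is needed only for the quantitative results
\cite[Theorems~3.3 and~4.4]{JS}. They follow from the same lemma.

\begin{theorem}\label{thm:rate}
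Suppose that every $\nabla_{gH}f_i$ is $gH$-Lipschitz continuous with constant
$L>0$. Then $t_k\ge t_{\min}:=\min\{1,\gamma(1-\sigma)/L\}$ for all $k$. If,
moreover, there are $i,\nu$ and $b\in\R$ such that $F_i^\nu(x^j)\ge b$ for all
$j$, then for $k\ge1$,
\[
\min_{0\le j\le k-1}\|d^j\|\le
\sqrt{\frac{F_i^\nu(x^0)-b}{\sigma\,t_{\min}\,k}} .
\]
\end{theorem}

\begin{proof}
For $s\in(0,1)$, the optimality of $d^k$ and the convexity of $\psi(x^k;\cdot)$
give
\[
\psi_k+\tfrac12\|d^k\|^2\le\phi(x^k;sd^k)\le s\psi_k+\tfrac12s^2\|d^k\|^2 .
\]
Thus $\psi_k\le-\frac12(1+s)\|d^k\|^2$, and letting $s\uparrow1$ yields
$\psi_k\le-\|d^k\|^2$. If $t_k<1$, apply Lemma~\ref{lem:reject} with
$t=t_k/\gamma$ and use $\omega(x,r)\le Lr$. This gives
$(1-\sigma)\|d^k\|^2<Lt_k\|d^k\|^2/\gamma$, so $t_k\ge t_{\min}$ in all cases.
Summing \eqref{eq:decrease}, we conclude that
$\sigma t_{\min}\sum_{j=0}^{k-1}\|d^j\|^2\le F_i^\nu(x^0)-b$.
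\end{proof}

\noindent The bound of \cite[Theorem~4.4]{JS} follows by applying this to both
endpoints of an objective that is bounded below along the iterates.

\section{An example}\label{sec:example}

This section justifies the convention in Remark~\ref{rem:def}(i). Take $m=n=1$,
$\epsilon=0$, $x^0=1$ and
\[
f_1=\mathbf0,\qquad g_1(x)=\big[\,x-1,\ \tfrac12x^2\,\big].
\]
All the hypotheses of~\cite{JS} hold, and $\dom F=\R$. For $0<x\le1$,
\[
\phi(x;d)=\max\big\{d,\ xd+\tfrac12d^2\big\}+\tfrac12d^2
\ge xd+d^2\ge-\tfrac14x^2 .
\]
Both inequalities are equalities at $d=-x/2$, because $-x/2\le-3x^2/8$. So OP
has the solution $-x/2$ and a negative optimal value. The step $t=1$ is
accepted, since $f_1=\mathbf0$ gives
$F_1^\nu(x+d)-F_1^\nu(x)\le h_1(x;d)\le\sigma h_1(x;d)$. Therefore
$x^k=2^{-k}\to0$.

\medskip
\noindent At $x=0$ the left side of \eqref{eq:crit} equals $\max\{d,0\}$, so
the limit is Pareto critical, as Theorem~\ref{thm:main} asserts. It is even
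Pareto optimal, being the unique minimizer of $F_1^+$. Nevertheless,
\[
F'_{gH,1}(0;-1)=[-1,0]\preceq\mathbf0\qquad\text{and}\qquad[-1,0]\ne\mathbf0 .
\]
If this interval were counted as negative, the limit would not be critical.
Both the convergence theorem and the necessary optimality condition
\cite[Proposition~2.2(i)]{JS} would then fail.

\section{Conclusion}\label{sec:concl}

The global convergence of the proximal gradient method for MIVOP$_C$ follows
from a mean value estimate at a rejected step, the completion of a square and
lower semicontinuity. The argument works with the optimal value of the
subproblem and requires no analysis of its solution. For this reason it covers
continuous $gH$-gradients and boundary accumulation points. It applies in
particular when the $g_i$ encode linear equality constraints, so that $\dom F$
has no interior. It would be of interest to carry the argument over to
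nonmonotone line searches and to proximal Newton methods for interval valued
objectives.

\end{document}
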